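\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\CI}{\mathrm{CI}}

\title{\bf Inference on scores and loadings in principal component analysis: the price of using the data twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After principal component analysis (PCA), analysts ask which features are associated with each component, and where each observation would lie in the PCA plot if it had no noise. Both questions concern the projection of an unknown mean onto a direction estimated from the same data. Existing answers either assume a well-separated low-rank signal, or add noise to the data and analyze different components.

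We give explicit finite-sample confidence intervals for these projections under Gaussian noise of known variance. They concern the components of the original data, and are valid for every mean matrix, every dimension and every component. We also determine the price of using the data twice, as the error level tends to zero. On average over many features there is none: our intervals are as short as if the direction had been fixed in advance. For the worst single feature the minimax price is exactly a factor $\sqrt2$. Equal-split data thinning pays this factor on every feature, and also withholds half of the information from PCA. In contrast, coverage conditional on the estimated component forces infinite worst-case expected length.
\end{abstract}

\noindent{\it Keywords:} Selective Inference, Principal Component Analysis, Double Dipping, Data Thinning, E-values

\section{Introduction}

Principal component analysis (PCA) summarizes an $n\times p$ matrix $X=(X_1\ \cdots\ X_p)$ by its singular values $s_k$ and its left and right singular vectors $U_k$ and $V_k$. Three summaries are usually reported:
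\begin{enumerate}
\item The scree plot shows the proportion of variance explained (PVE) by each component.
\item The loadings $U_k^\top X_j$ show how strongly feature $j$ is associated with component $k$. In genomics they are used to decide which genes drive a component.
\item The scores $(XV_k)_i$ give the position of observation $i$ in the PCA plot.
\end{enumerate}

Perry, Panigrahi, Bien and Witten \cite{perry}, building on Choi, Taylor and Tibshirani \cite{choi}, developed inference for the first summary when $X$ is a mean matrix $\Theta$ plus Gaussian noise. They argued that the target should combine the unknown $\Theta$ with the \emph{sample} singular vectors, since these are the vectors that the analyst goes on to use. For the other two summaries, their principle gives the targets $U_k^\top\Theta_j$ and $(\Theta V_k)_i$.

Inference on these targets is the basic instance of ``double dipping'' with a continuous latent variable \cite{neufeld}. The vector $U_k$ is fitted to the noise in $X_j$, so the usual $z$-interval fails. The two tools of \cite{perry} do not repair it. We will see that conditioning on the singular vectors forces intervals of unbounded length. Data thinning \cite{rasines,neufeld} gives short intervals, but for the components of a noisier matrix.

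Other approaches address different questions or need more assumptions. The jackstraw \cite{chung} is a resampling test of whether a feature is unrelated to the latent structure, and gives no interval. Limit theory for scores, loadings and singular vectors \cite{bai,lee,yan,agterberg}, and confidence areas for PCA plots \cite{josse}, rest on a low-rank model with sufficiently strong or well-separated components. Conditional tests after clustering \cite{gao} rely on the selection being discrete. Like \cite{berk,andrews}, we ask for unconditional coverage of a random target. Obtaining it by covering all directions at once, in the manner of \cite{berk}, would inflate the length by a factor of order $\sqrt n$.

This paper solves the problem with no assumption on $\Theta$. Write $\sigma^2$ for the noise variance and $z_{\alpha/2}$ for the upper $\alpha/2$ normal quantile, so that the interval for a direction fixed in advance has length $2\sigma z_{\alpha/2}$. The contributions are the following:
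\begin{enumerate}
\item We construct tests and confidence intervals that are valid for all $n,p,k$ and $\Theta$ (Theorem~\ref{thm:key}). They are explicit functions of one singular value decomposition.
\item We show that their expected length is bounded independently of $n,p,k$ and $\Theta$. Averaged over the features, it is $(1+o(1))\,2\sigma z_{\alpha/2}$ as $p\to\infty$ and $\alpha\to0$, which is optimal (Theorem~\ref{thm:length}).
\item We show that for a single feature the minimax length, over all dimensions, is $\sigma\{2\sqrt2\,z_{\alpha/2}+o(1)\}$ as $\alpha\to0$ (Theorem~\ref{thm:minimax}).
\item We show that no interval with coverage conditional on $U_k$ has bounded expected length (Proposition~\ref{prop:cond}).
\end{enumerate}
Small $\alpha$ is the relevant regime when many features are examined together. None of the upper bounds needs an eigengap. They apply to components at the detection threshold and inside the bulk of the spectrum. To our knowledge, no earlier interval for these targets is valid for every $\Theta$ and has dimension-free length.

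Section~\ref{sec:prelim} defines the target and states the inequality on which our procedures rest. Section~\ref{sec:inference} develops tests, intervals and point estimates. Section~\ref{sec:minimax} determines the minimax length, and Section~\ref{sec:disc} is a discussion. The proofs are in the Appendix.

\section{Preliminaries for inference on scores and loadings}\label{sec:prelim}

\subsection{A model for PCA}

As in \cite{choi,perry}, let
\begin{equation}\label{eq:model}
X=\Theta+\sigma Z,
\end{equation}
where $\Theta\in\R^{n\times p}$ is arbitrary, $\sigma>0$ is known, and $Z$ has independent standard normal entries. Either of $n$ and $p$ may be the larger. Almost surely $s_1>\dots>s_{\min(n,p)}>0$, and we put $s_l=0$ for $p<l\le n$. Throughout, $k\le\min(n,p)$, and the signs of the singular vectors are fixed by any measurable rule. The letter $C$ denotes an absolute constant that may change from line to line, and $|I|$ is the length of an interval $I$.

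\subsection{A population parameter for a loading}

The sample and population loadings of feature $j$ on component $k$ are
\begin{equation}\label{eq:target}
w_{kj}=U_k^\top X_j,\qquad \gamma_{kj}=U_k^\top\Theta_j .
\end{equation}
Thus $\gamma_{kj}$ is the coefficient in the regression of the noise-free feature on the estimated component. It is random, because $U_k$ is. The PVE of \cite{perry} equals $\{\sum_j\gamma_{kj}(V_k)_j\}^2/\|\Theta\|_F^2$, so the $\gamma_{kj}$ resolve its numerator feature by feature.

The population score $(\Theta V_k)_i$ is the quantity \eqref{eq:target} for the transposed matrix, which also follows \eqref{eq:model}. Every result below therefore applies to scores as well.

The sample loading can be a poor estimate. If $\Theta=0$, then $\gamma_{1j}=0$, whereas $\E w_{1j}^2=\E s_1^2/p\ge\sigma^2n/p$.

\subsection{The limits of conditioning and thinning}

The standard way to make $\gamma_{kj}$ a fixed parameter is to condition on $U_k$. This costs too much.

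\begin{proposition}[Conditional intervals have unbounded length]\label{prop:cond}
Let $\min(n,p)\ge2$ and $\alpha\in(0,1)$. If an interval $I(X)$ satisfies $\Pr_\Theta(\gamma_{kj}\in I\mid U_k)\ge1-\alpha$ almost surely for every $\Theta$, then $\sup_\Theta\E_\Theta|I|=\infty$.
\end{proposition}

The conclusion also holds under any finer conditioning, such as on $(U_k,V_k)$. See \cite{kivaranovic} for a related phenomenon under polyhedral selection.

Thinning instead computes the components from $X+c\sigma Z'$, where $Z'$ is an independent copy of $Z$, and uses $X-c^{-1}\sigma Z'$ for inference. The interval has length $2\sigma z_{\alpha/2}\sqrt{1+c^{-2}}$. At the value $c=1$ used in \cite{perry}, this is $2\sqrt2\,\sigma z_{\alpha/2}$, and PCA is run with twice the noise variance.

\subsection{Deriving an unconditional inequality}

Fix $k$ and $j$, and write $w=w_{kj}$ and $\gamma=\gamma_{kj}$. For $l\in\{1,\dots,n\}\setminus\{k\}$ define
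\begin{equation}\label{eq:rho}
\rho_l=\frac{\sigma w}{s_k^2-s_l^2}.
\end{equation}
These numbers measure how fast $U_k$ turns when $X_j$ is perturbed. For real $t$ and a hypothesized value $g$ of $\gamma$, let $m(t)=\#\{l:t\rho_l>1\}$ and
\begin{equation}\label{eq:M}
D(t)=\prod_{l\ne k}(1-t\rho_l),\qquad
M_t(g)=9^{-m(t)}\,|D(t)|\,\exp\Big\{\frac{t(w-g)}{\sigma}-\frac{t^2}{2}\Big\}.
\end{equation}
If $U_k$ were fixed, the exponential factor at $g=\gamma$ would have mean one. The main result of this section is that the other two factors account for estimating $U_k$.

\begin{theorem}[An exponential inequality after PCA]\label{thm:key}
Under \eqref{eq:model}, for every $n,p,k,j,\Theta$ and $t>0$,
\[
\E\,[M_t(\gamma)+M_{-t}(\gamma)]\le 5/2 .
\]
\end{theorem}

The proof moves the column $X_j$ to $X_j-t\sigma U_k$. The Gaussian density ratio of this move depends on $\Theta$ only through $\gamma$, and its Jacobian is $D(t)$. Such changes of variables are classical \cite{ramer}. The obstacle is that the move is not injective. We show that the two moves $\pm t$ together have at most two preimages of each index, where the index records how many other eigenvalues have been crossed. The count uses the convexity of a secular equation, as in the analysis of trust-region problems \cite{martinez}.

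\section{Conducting inference on scores and loadings}\label{sec:inference}

Let $\nu$ be a probability measure with compact support in $(0,\infty)$, chosen in advance, and put
\begin{equation}\label{eq:evalue}
\cE_{kj}(g)=\frac25\int\{M_t(g)+M_{-t}(g)\}\,\nu(dt),\qquad
\CI_{kj}(\alpha)=\{g:\cE_{kj}(g)<1/\alpha\}.
\end{equation}
The function $\cE_{kj}$ is convex, so $\CI_{kj}(\alpha)$ is an interval, possibly empty. By Theorem~\ref{thm:key}, $\E\,\cE_{kj}(\gamma_{kj})\le1$. That is, $\cE_{kj}(\gamma_{kj})$ is an e-value \cite{vovk}.

\subsection{Hypothesis tests}

Markov's inequality gives the following.

\begin{corollary}[Finite-sample validity]\label{cor:valid}
For every $\Theta$ and $\alpha\in(0,1)$, $\Pr\{\gamma_{kj}\in\CI_{kj}(\alpha)\}\ge1-\alpha$. In particular, if we reject $\gamma_{kj}=0$ when $\cE_{kj}(0)\ge1/\alpha$, the probability of a false rejection is at most $\alpha$.
\end{corollary}

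\subsection{Confidence intervals}

Let $t_\alpha=\sqrt{2\log\{5/(2\alpha)\}}$, so that $t_\alpha/z_{\alpha/2}\to1$ as $\alpha\to0$. If $\nu$ is the point mass at $t=t_\alpha$, then $\CI_{kj}(\alpha)$ lies in the closed-form interval
\begin{equation}\label{eq:closed}
\big[\,w-\sigma t-\sigma b(t)/t,\ \ w+\sigma t+\sigma b(-t)/t\,\big],\qquad b(t)=m(t)\log9-\log|D(t)| .
\end{equation}
When $t\max_l|\rho_l|\le1/2$, its length is at most $2\sigma t(1+\frac23\sum_l\rho_l^2)$. When $\sum_l\rho_l^2$ is negligible, it is centered at $w-\sigma\sum_l\rho_l$. This is the bias correction suggested by Stein's formula \cite{stein,bellec}. The half-lengths in that case, in units of $\sigma$, are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $\alpha=0.05$ & $\alpha=10^{-3}$ & $\alpha=10^{-6}$\\
\hline
Direction fixed in advance & 1.96 & 3.29 & 4.89\\
Thinning with $c=1$ (noisier components) & 2.77 & 4.65 & 6.92\\
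Interval \eqref{eq:closed} (original components) & 2.80 & 3.96 & 5.43\\
\hline
\end{tabular}
\end{center}

The $\rho_l$ need not be small, and $D$ can vanish. Averaging over $t$ removes the zeros and gives guarantees for every $\Theta$.

\begin{theorem}[Length of the confidence intervals]\label{thm:length}
Let $\alpha\in(0,1)$, let $\nu$ be uniform on $[t_\alpha,2t_\alpha]$, and put $\epsilon=\max(1/t_\alpha,1/p)$. For all $n,p,k$:
\begin{enumerate}
\item[(a)] For every $\Theta$ and $j$, $\ \E|\CI_{kj}(\alpha)|\le C\sigma t_\alpha$.
\item[(b)] For every $\Theta$, $\ p^{-1}\sum_{j}\E|\CI_{kj}(\alpha)|\le2\sigma t_\alpha\{1+C\epsilon\log(e/\epsilon)\}$.
\item[(c)] If intervals $I_1,\dots,I_p$ satisfy $\Pr_\Theta(\gamma_{kj}\in I_j)\ge1-\alpha$ for all $j$ and $\Theta$, then $\sup_\Theta p^{-1}\sum_j\E_\Theta|I_j|\ge2\sigma z_{\alpha/2}$.
\end{enumerate}
\end{theorem}

Components are often chosen by an elbow rule, and features by the size of their loadings. The next result allows any such choice. Part (b) uses the argument of \cite{xu}.

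\begin{corollary}[Arbitrary selection]\label{cor:select}
Let $\alpha_k=\alpha/\{pk(k+1)\}$, and allow $\nu$ to depend on $k$.
\begin{enumerate}
\item[(a)] With probability at least $1-\alpha$, $\gamma_{kj}\in\CI_{kj}(\alpha_k)$ for all $k$ and $j$.
\item[(b)] Let $S$ be any data-dependent nonempty set of pairs $(k,j)$. The expected proportion of pairs in $S$ with $\gamma_{kj}\notin\CI_{kj}(\alpha_k\,\#S)$ is at most $\alpha$.
\end{enumerate}
\end{corollary}

Fix $k$ and $\alpha$, and take $\nu$ uniform on $[t_{\alpha_k},2t_{\alpha_k}]$. By Theorem~\ref{thm:length}(b), the simultaneous intervals in (a) have average expected half-length at most $(1+o(1))\sigma\sqrt{2\log p}$ as $p\to\infty$, uniformly in $n$ and $\Theta$. This matches the Bonferroni half-length for a fixed direction.

\begin{remark}[The PVE of a feature]
Component $k$ explains a proportion $\gamma_{kj}^2/\|\Theta_j\|^2$ of the signal in feature $j$. An interval for this ratio follows as in \cite{perry}, by combining $\CI_{kj}$ with the noncentral chi-squared interval based on $\|X_j\|^2$. Both coverage statements are unconditional, so a union bound suffices and no thinning is needed.
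\end{remark}

\subsection{Point estimates}

Let $\tilde\gamma_{kj}$ minimize $\cE_{kj}$ when $\nu$ is uniform on $[1,2]$. This function is strictly convex and diverges at $\pm\infty$, so the minimizer exists and is unique.

\begin{proposition}[Dimension-free risk]\label{prop:point}
For all $n,p,k,j$ and $\Theta$, $\ \E(\tilde\gamma_{kj}-\gamma_{kj})^2\le C\sigma^2$.
\end{proposition}

Hence $\sum_{k\le r}\tilde\gamma_{kj}U_k$ estimates the projection of $\Theta_j$ onto the first $r$ sample components with risk at most $Cr\sigma^2$. Up to the constant, this is the risk of least squares with $r$ fixed regressors.

\section{The minimax length for a single feature}\label{sec:minimax}

Theorem~\ref{thm:length} leaves open how much an exceptional feature must pay. Define
\[
\mathcal L_{n,p,k}(\alpha)=\inf_I\,\sup_\Theta\,\E_\Theta|I|/\sigma ,
\]
where the infimum is over intervals with $\Pr_\Theta(\gamma_{kj}\in I)\ge1-\alpha$ for all $\Theta$. By symmetry it does not depend on $j$.

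\begin{theorem}[The price of using the data twice]\label{thm:minimax}
Let $\alpha\in(0,1)$ and $L=\log(e/\alpha)$. For every $p$ and $k\le p$,
\[
2\sqrt2\,z_{\alpha/2}\ \le\ \liminf_{n\to\infty}\mathcal L_{n,p,k}(\alpha)\ \le\ \sup_{n\ge k}\mathcal L_{n,p,k}(\alpha)\ \le\ 2\sqrt2\,z_{\alpha/2}+\frac{C\log(eL)}{\sqrt L}.
\]
\end{theorem}

For scores, the regime of the lower bound is that of many more features than observations. The upper bound is attained by an interval of nonrandom length. Define
\begin{equation}\label{eq:psi}
\psi(h)=\frac14\log\frac{1+2h+2h^2}{1-2h+2h^2},\qquad
\hat\gamma(t)=w-\frac\sigma t\sum_{l\ne k}\psi(t\rho_l).
\end{equation}
The function $\psi$ is odd and bounded, with $\psi'(h)=(1-2h^2)/(1+4h^4)$. So $\hat\gamma(t)$ applies Stein's correction for distant singular values and switches it off for close ones.

\begin{theorem}[An interval of fixed length]\label{thm:fixed}
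For all $n,p,k,j,\Theta$ and $t\ge1$,
\[
\Pr\{|\hat\gamma(t)-\gamma|>2\sigma t\}\le Ct^7e^{-t^2}.
\]
\end{theorem}

The exponent is that of a normal error with variance $2\sigma^2$. Informally, the corrected loading has variance $\sigma^2(1+\sum_l\rho_l^2)$, and the constraint $\|U_k\|=1$ keeps the effective value of $\sum_l\rho_l^2$ below one. Intersecting this interval with $\CI_{kj}$, each at level $\alpha/2$, gives one procedure that attains both sharp constants: $1$ on average and $\sqrt2$ in the worst case.

\section{Discussion}\label{sec:disc}

Scores and loadings can be given valid error bars without modelling the signal and without altering the PCA. The choice of guarantee is decisive. Coverage conditional on the component is incompatible with bounded length. Unconditional coverage costs a factor of at most $\sqrt2$ at small error levels, and nothing on average over many features.

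Several questions remain. First, the constants are sharp only as $\alpha\to0$. We do not know whether the lower bound in Theorem~\ref{thm:minimax} is attained at each fixed $\alpha$. Second, we have not optimized the constant in Theorem~\ref{thm:fixed}. For applications we recommend \eqref{eq:evalue} or \eqref{eq:closed}, which involve no unspecified constant. Third, as in \cite{perry}, the noise is Gaussian with known variance. Appendix~\ref{app:reduce} allows a known covariance among the features, but we do not treat unknown variances or count data.

\appendix
\section{Theory and proofs}

\subsection{Reduction to a rank-one update}\label{app:reduce}

By scaling, take $\sigma=1$. Condition on the columns other than $X_j$, and let $A=\sum_{j'\ne j}X_{j'}X_{j'}^\top$. Let its eigenvalues be $a_1\ge\dots\ge a_n$, and put $a_0=\infty$. Since $k\le\min(n,p)$, almost surely $a_{k-1}>a_k$. Work in an eigenbasis of $A$, and write $x$, $\theta$, $u$ for $X_j$, $\Theta_j$, $U_k$. Then $x\sim N(\theta,I_n)$ and $w-\gamma=u^\top(x-\theta)$. The matrix $B=A+xx^\top$ has eigenvalues $\lambda_l=s_l^2$, and they interlace: $a_l\le\lambda_l\le a_{l-1}$.

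Let $\cO$ be the set of vectors with no zero coordinate. For $x\in\cO$, the eigenvalue $\lambda=\lambda_k$ is the unique root of $\sum_ix_i^2/(\lambda-a_i)=1$ in $(a_k,a_{k-1})$. It is simple, and $(\lambda-A)u=wx$ with $w\ne0$. Our procedures are equivariant under a change of sign of $u$, so we take $w>0$. Then $\lambda,u,w$ are smooth on $\cO$, and
\begin{equation}\label{eq:kappa}
u_i=\kappa_ix_i,\qquad \kappa_i=\frac{w}{\lambda-a_i},\qquad \sum_i\kappa_i^2x_i^2=1 .
\end{equation}
First-order perturbation theory gives, with $+$ denoting the pseudoinverse,
\begin{equation}\label{eq:deriv}
\nabla\lambda=2wu,\qquad du=(\lambda-B)^+\{w\,dx+(u^\top dx)\,x\}.
\end{equation}

\begin{remark}[Contrasts and correlated features]
Suppose the rows of $X$ are independent Gaussian vectors with a known positive definite covariance $\Sigma$, and the target is $\gamma=U_k^\top\Theta b$ for a fixed $b\neq0$. Put $\sigma^2=b^\top\Sigma b$ and $r=\Sigma b/\|\Sigma b\|$. The matrix $Y=X-Xb(\Sigma b)^\top/\sigma^2$ is independent of $Xb$, and
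\[
XX^\top=Y(I-rr^\top)Y^\top+xx^\top,\qquad x=Xr=Yr+\sigma^{-2}\|\Sigma b\|\,Xb .
\]
Given $Y$, this is again a rank-one update by an isotropic Gaussian vector. So Theorems~\ref{thm:key}, \ref{thm:length}(a) and~\ref{thm:fixed} hold with $w=U_k^\top Xb$ and $\rho_l=U_k^\top X\Sigma b/\{\sigma(s_k^2-s_l^2)\}$. Column-centering is handled by the reduction to $n-1$ rows in \cite[Appendix A.1]{perry}.
\end{remark}

\subsection{Proofs of Section 2 results}

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
We may assume that $I$ is closed. Let $Q_u$ be a regular conditional law of $X$ given $U_k=u$ when $\Theta=0$. For almost every $u$, it is carried by $\{U_k=u\}$ and has a finite Laplace transform everywhere. The tilted law $Q_{u,\Theta}\propto e^{\langle\Theta,X\rangle}Q_u$ is a version of the conditional law under $\Theta$, and is continuous in $\Theta$ in total variation. Hence $\Theta\mapsto Q_{u,\Theta}(u^\top\Theta_j\in I)$ is upper semicontinuous. For almost every $u$ it is at least $1-\alpha$ at all rational $\Theta$, and therefore at all $\Theta$. We may thus let the parameter depend on $u$.

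Fix $\Theta$. Write $(I_n-uu^\top)\Theta_j=Ru'$, where $R\ge0$ and $u'\perp u$ is a unit vector. For $\delta>0$ let $\Theta^\delta=\Theta+\delta(uu'^\top+u'u^\top)\Theta$. Then $u^\top\Theta^\delta_j=\gamma+\delta R$. On $\{U_k=u\}$ we have $u'^\top XX^\top u=0$. So, with $Z=X-\Theta$,
\[
\langle\Theta^\delta-\Theta,X\rangle=\delta\,u'^\top\Theta\Theta^\top u-\delta\,u'^\top ZZ^\top u .
\]
Thus $dQ_{u,\Theta^\delta}/dQ_{u,\Theta}$ is proportional to $f=\exp(-\delta u'^\top ZZ^\top u)$. The total variation distance between the two laws is at most $\E_\Theta(|f-1|\mid U_k=u)$. Its average over $u$ is at most $\E e^{\delta\|Z\|_F^2}-1$, which does not depend on $\Theta$. So there is $\delta_0=\delta_0(n,p,\alpha)>0$ such that
\[
\Pr{}_\Theta(\gamma+\delta R\in I)\ge(1-\alpha)/2\qquad\text{for }0\le\delta\le\delta_0 .
\]
Integrating over $\delta$ gives $\E_\Theta|I|\ge R_0\delta_0\{(1-\alpha)/2-\Pr_\Theta(R<R_0)\}$ for every $R_0>0$.

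Choose $\Theta^*$ with distinct positive singular values and with $j$th column not parallel to its $k$th left singular vector. Under $\Theta=G\Theta^*$, $R\to\infty$ in probability as $G\to\infty$. Since $R_0$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
For $t\ne0$ define $T_t(x)=x-tu(x)$ on $\cO$. By \eqref{eq:deriv}, the derivative of $u$ has range in $u^\perp$, and acts on $u^\perp$ as $w(\lambda-B)^+$. Its eigenvalues are therefore $0$ and the $\rho_l$, so the Jacobian determinant of $T_t$ is $D(t)$. If $\varphi$ is the standard normal density on $\R^n$, then
\[
\varphi(T_tx-\theta)/\varphi(x-\theta)=e^{t(w-\gamma)-t^2/2}.
\]
Put $\zeta=\lambda-tw$, and define the index $q(x,t)=\#\{l\ne k:\lambda_l>\zeta\}$. We have $\zeta-\lambda_l=(\lambda-\lambda_l)(1-t\rho_l)$, and all $l$ with $t\rho_l>1$ lie on the same side of $k$. So $m(t)=|q(x,t)-k+1|$ whenever $D(t)\ne0$.

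Fix $t_0>0$ and an integer $q$. By the area formula,
\begin{equation}\label{eq:area}
\sum_{t=\pm t_0}\E\Big[e^{t(w-\gamma)-t^2/2}\,|D(t)|\,1\{q(x,t)=q\}\Big]=\int\varphi(y-\theta)\,N_q(y)\,dy .
\end{equation}
Here $N_q(y)$ counts the pairs $(x,t)\in\cO\times\{\pm t_0\}$ with $T_tx=y$, $D(t)\ne0$ and $q(x,t)=q$. We claim that $N_q(y)\le2$ for all $y\in\cO$.

Let $\tilde B=A+yy^\top$, which depends only on $y$, and take a pair counted by $N_q(y)$. Substituting $x=y+tu$ in $(\lambda-A)u=wx$ gives $(\zeta-A)u=wy$. Since $y^\top u=w-t$,
\begin{equation}\label{eq:inverse}
(\zeta-\tilde B)u=ty .
\end{equation}
The matrix $G=\zeta-\tilde B$ is invertible. Indeed, a null vector would be orthogonal to $y$ by \eqref{eq:inverse}, so that $\zeta=a_i$ for some $i$. Then $(\zeta-A)u=wy$ would force $y_i=0$.

It follows that $x=y+t_0^2(\zeta-\tilde B)^{-1}y$. So $\zeta$ determines $x$, and $x$ determines $t$ through $tu(x)=x-y$. Moreover $\|u\|=1$ gives
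\[
F(\zeta):=y^\top(\zeta-\tilde B)^{-2}y=t_0^{-2},\qquad\text{and}\qquad F'(\zeta)=-2t_0^{-2}\,u^\top G^{-1}u .
\]
Let $I_r$ be the interval of points outside the spectrum of $\tilde B$ that have exactly $r$ of its eigenvalues above them. The function $F$ is convex on each $I_r$.

The vectors $x$ and $y$ have the same projection onto $u^\perp$. So the compression of $G$ to $u^\perp$ equals that of $\zeta-B$. Its eigenvalues are the numbers $\zeta-\lambda_l$, $l\ne k$. They are nonzero, and exactly $q$ are negative. The Schur complement of this compression in $G$ is the nonzero scalar $1/(u^\top G^{-1}u)$. By additivity of inertia, $G$ has $q$ negative eigenvalues if this scalar is positive, and $q+1$ if it is negative. Therefore
\[
\text{either}\quad \zeta\in I_q\text{ and }F'(\zeta)<0,\qquad\text{or}\quad \zeta\in I_{q+1}\text{ and }F'(\zeta)>0 .
\]
By convexity, $F(\zeta)=t_0^{-2}$ has at most one solution of each kind. This proves the claim.

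Multiply \eqref{eq:area} by $9^{-|q-k+1|}$ and sum over $q$. The total is at most $2(1+2\sum_{m\ge1}9^{-m})=5/2$.
\end{proof}

\subsection{Proofs of Section 3 results}

For feature $j$, define
\[
\mathcal N_j(t)=\sum_{l\ne k}\min(t^2\rho_l^2,1).
\]
The next lemma controls this quantity for a block of features at once. It uses the following bound \cite[Theorem II.13]{davidson}. For $m'\ge d$, the least singular value of an $m'\times d$ standard Gaussian matrix is below $\sqrt{m'}-\sqrt d-y$ with probability at most $e^{-y^2/2}$.

\begin{lemma}\label{lem:curv}
Let $J\subseteq\{1,\dots,p\}$ have size $d\ge1$. There is a random variable $W\geq 0$, with $\Pr(W>53d+y)\le Ce^{-y/64}$ for $y\ge0$, such that
\[
d^{-1}\sum_{j\in J}\mathcal N_j(t)\le4t^2/d+W\qquad\text{for all }t>0 .
\]
If $J=\{j\}$, then also $\sum_i\min(t^2\kappa_i^2,1)\le4t^2+W$. The tail bound holds conditionally on the columns outside $J$.
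\end{lemma}

\begin{proof}
In this proof let $A=\sum_{j\notin J}X_jX_j^\top$, with eigenvalues $a_1\ge\dots\ge a_n$, and put $a_i=\infty$ for $i\le0$. Condition on the columns outside $J$, and work in an eigenbasis of $A$. The rows $\xi_1,\dots,\xi_n\in\R^d$ of $(X_j)_{j\in J}$ are independent Gaussian vectors with identity covariance. Write $(w_{kj})_{j\in J}=\omega v$, with $\omega>0$ and $\|v\|=1$. The eigenvalue equation is $(\lambda-a_i)u_i=\omega\,\xi_i^\top v$, and interlacing gives $a_l\le\lambda_l\le a_{l-d}$.

Let $r^2=t^2/d$ and $\beta_i=\min\{r^2\omega^2/(\lambda-a_i)^2,1\}$. Then $\sum_i\beta_i(\xi_i^\top v)^2\le r^2$. The weights $\beta_i$ are nonincreasing along $i=k,k+1,\dots,n$, and along $i=k-d,k-d-1,\dots,1$.

Let $\Xi_m$ have rows $\xi_k,\dots,\xi_{k+m-1}$. Let $m_+$ be the largest $m$ with $\min_{\|v'\|=1}\|\Xi_mv'\|^2<m/4$, or zero if there is none. Summation by parts gives
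\[
\sum_{i\ge k}\beta_i\{\tfrac14-(\xi_i^\top v)^2\}\le\max_{m\ge0}\{m/4-\|\Xi_mv\|^2\}\le m_+/4 .
\]
Define $m_-$ in the same way from the second sequence of rows. Fewer than $d$ indices belong to neither sequence, so
\[
\sum_i\beta_i\le4r^2+m_++m_-+d .
\]

Let $m\ge25d$. Project $\Xi_m$ onto an $(m-d)$-dimensional subspace orthogonal to the columns of its mean. The result is a standard Gaussian matrix, and $\sqrt{m-d}-\sqrt d\ge\frac34\sqrt m$. So $\min_{\|v'\|=1}\|\Xi_mv'\|^2<m/4$ has probability at most $e^{-m/32}$. Summing over $m$ gives $\Pr(m_\pm>25d+y)\le Ce^{-y/32}$. Put $W=m_++m_-+3d$. This proves the tail bound, and the assertion about $\kappa$.

By concavity,
\[
d^{-1}\sum_{j\in J}\mathcal N_j(t)\le\sum_{l\ne k}\min\{r^2\omega^2/(\lambda-\lambda_l)^2,1\}.
\]
By interlacing, the $l$th term is at most $\beta_{l-d}$ if $l\ge k+d$, and at most $\beta_l$ if $l\le k-d$. Fewer than $2d$ terms remain. So the sum is at most $4r^2+W$.
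\end{proof}

\begin{lemma}\label{lem:diam}
Let $t_0\ge1$, let $\nu$ be uniform on $[t_0,2t_0]$, and let $\epsilon\in(0,1]$. For all real $g$ and $g'$,
\[
t_0|g'-g|\le\log\cE_{kj}(g)+\log\cE_{kj}(g')+2\log\frac5{2\epsilon}+(1+\epsilon)^2t_0^2+C\log(e/\epsilon)\,\mathcal N_j(t_0).
\]
\end{lemma}

\begin{proof}
Assume $g\le g'$. Let $\nu_\epsilon$ be uniform on $[t_0,(1+\epsilon)t_0]$, so that $\nu\ge\epsilon\nu_\epsilon$. By Jensen's inequality,
\[
\log\cE_{kj}(g)+\log\cE_{kj}(g')\ge2\log\frac{2\epsilon}5+\int\{\log M_t(g)+\log M_{-t}(g')\}\,\nu_\epsilon(dt).
\]
The integrand equals $t(g'-g)-t^2-\sum_l\chi(t\rho_l)$, where $\chi(h)=-\log|1-h^2|+1\{|h|>1\}\log9$. It remains to show that, for $h\geq 0$,
\[
\frac1\epsilon\int_1^{1+\epsilon}\chi(sh)\,ds\le C\log(e/\epsilon)\min(h^2,1).
\]
If $h\le1/4$, then $\chi(sh)\le Ch^2$. If $h>1/4$, then $|1-s^2h^2|\ge|s-1/h|/4$. The average of $-\log|s-1/h|$ over an interval of length $\epsilon$ is at most $\log(2e/\epsilon)$, which completes the proof.
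\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
Apply Lemma~\ref{lem:diam}, with $t_0=t_\alpha>1$, to two points of $\CI_{kj}(\alpha)$. For every $\epsilon\in(0,1]$ we get
\begin{equation}\label{eq:len}
|\CI_{kj}(\alpha)|\le(2+3\epsilon)t_\alpha+C\log(e/\epsilon)\{1+\mathcal N_j(t_\alpha)\}/t_\alpha .
\end{equation}
Part (a) follows by taking $\epsilon=1$ and using Lemma~\ref{lem:curv} with $d=1$.

For (b), take $\epsilon=\max(1/t_\alpha,1/p)$ and $d=\lceil1/\epsilon\rceil\le p$. Average Lemma~\ref{lem:curv} over all sets $J$ of size $d$. Since $1\le1/\epsilon\le\epsilon t_\alpha^2$,
\[
1+p^{-1}\sum_j\E\,\mathcal N_j(t_\alpha)\le C(t_\alpha^2/d+d)\le C\epsilon t_\alpha^2 .
\]
Insert this in \eqref{eq:len}.

For (c), give the entries of $\Theta$ independent $N(0,H^2)$ priors. Given $X$, the vector $U_k$ is fixed, so $\gamma_{kj}$ is normal with variance $\varsigma^2=H^2/(1+H^2)$. An interval of length $\ell$ has posterior probability at most $2\Phi\{\ell/(2\varsigma)\}-1$, which is concave in $\ell\geq 0$. By Jensen's inequality, coverage $1-\alpha$ forces $\E|I_j|\ge2\varsigma z_{\alpha/2}$ under the prior. Average over $j$ and let $H\to\infty$.
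\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
We have $\sum_{k,j}\alpha_k\le\alpha$, so (a) is a union bound. The proportion in (b) is
\[
\frac1{\#S}\sum_{(k,j)\in S}1\{\alpha_k\,\#S\,\cE_{kj}(\gamma_{kj})\ge1\}\le\sum_{k,j}\alpha_k\,\cE_{kj}(\gamma_{kj}).
\]
The right side has mean at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
We have $\cE_{kj}(\tilde\gamma_{kj})\le\cE_{kj}(\gamma)$. So Lemma~\ref{lem:diam} with $t_0=\epsilon=1$ gives
\[
|\tilde\gamma_{kj}-\gamma|\le2\log_+\cE_{kj}(\gamma)+C\{1+\mathcal N_j(1)\}.
\]
Both terms have exponential tails with absolute constants, by Theorem~\ref{thm:key} and Lemma~\ref{lem:curv}.
\end{proof}

\subsection{Proofs of Section 4 results}

We use the setting of Appendix~\ref{app:reduce}, with $A$ and $\theta$ fixed. The proof of Theorem~\ref{thm:fixed} has three parts. We first prove an exponential inequality for fixed weights. We then show that the random weights $\kappa_i$ lie in a small number of cells. Finally we average within cells, as in the method of mixtures \cite{delapena}.

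\begin{lemma}\label{lem:self}
For $h\in\R^n$ let $\ell(h)=\sum_i\{h_i(x_i-\theta_i)x_i-h_i^2x_i^2-\psi(h_i)\}$. If $h$ is nonrandom, then $\E e^{\ell(h)}\le1$.
\end{lemma}

\begin{proof}
By independence, it suffices to take $n=1$. Put $v(h)=1-2h+2h^2>0$. Completing the square gives
\[
\E\,e^{h(x-\theta)x-h^2x^2}=v(h)^{-1/2}\exp\Big\{-\frac{\theta^2h^2}{2v(h)}\Big\}\le v(h)^{-1/2}.
\]
Since $v(h)v(-h)=1+4h^4\ge1$, the right side is at most $\{v(-h)/v(h)\}^{1/4}=e^{\psi(h)}$.
\end{proof}

For $\lambda^*\in(a_k,a_{k-1})$, let $\Delta(\lambda^*)=\min_i|\lambda^*-a_i|$.

\begin{lemma}\label{lem:cells}
For $t\ge1$ there is a nonrandom set $\mathcal G\subset(a_k,a_{k-1})\times(0,\infty)$, of size at most $Ct^4$, with the following property. With probability at least $1-Ct^2e^{-t^2}$, some $(\lambda^*,w^*)\in\mathcal G$ satisfies
\begin{equation}\label{eq:cell}
|\lambda-\lambda^*|\le\Delta(\lambda^*)/4,\qquad w^*/2\le w\le2w^* .
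\end{equation}
\end{lemma}

\begin{proof}
We use Gaussian concentration: a $1$-Lipschitz function of $x$ is within $\sqrt2\,t$ of its mean, except with probability $2e^{-t^2}$.

Let $i\in\{k-1,k\}$ with $i\ge1$, and put $f_i(x)=\log|\lambda-a_i|$. This function depends only on $|x_1|,\dots,|x_n|$. By \eqref{eq:kappa} and \eqref{eq:deriv}, $\|\nabla f_i\|=2|\kappa_i|\le2/|x_i|$. Let $\bar f_i(x)$ be the value of $f_i$ when $|x_i|$ is replaced by $\max(|x_i|,1)$. The gradient bound on the positive orthant shows that $\bar f_i$ is $2$-Lipschitz, and that $|f_i-\bar f_i|\le2\log_+(1/|x_i|)$. Also $\Pr(|x_i|<e^{-t^2})\le e^{-t^2}$. So, except with probability $Ce^{-t^2}$, for each such $i$ we have $|x_i|\ge e^{-t^2}$, and $f_i$ lies in a nonrandom interval of length $Ct^2$.

On the part of $(a_k,a_{k-1})$ closer to $a_i$, we have $\log\Delta(\lambda)=f_i$. A geometric grid on each part therefore gives $Ct^2$ points $\lambda^*$, one of which satisfies the first condition in \eqref{eq:cell}.

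For each grid point, consider $\Delta(\lambda^*)\|(\lambda^*-A)^{-1}x\|$. It is $1$-Lipschitz in $x$, and is at least $e^{-t^2}$ on the event above. So, except with a further probability $2e^{-t^2}$, its logarithm lies in a nonrandom interval of length $\log(1+2\sqrt2\,te^{t^2})\le Ct^2$. If $|\lambda-\lambda^*|\le\Delta(\lambda^*)/4$, then $1/w=\|(\lambda-A)^{-1}x\|$ is within a factor $4/3$ of $\|(\lambda^*-A)^{-1}x\|$. Hence $Ct^2$ values of $w^*$ suffice for each $\lambda^*$. A union bound over the grid finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By \eqref{eq:kappa} and the oddness of $\psi$,
\[
\ell(\pm t\kappa)=\pm\Big\{t(w-\gamma)-\sum_i\psi(t\kappa_i)\Big\}-t^2 .
\]
Interlacing gives
\[
\kappa_k\ge\rho_{k+1}\ge\kappa_{k+1}\ge\dots\ge\rho_n\ge\kappa_n>0,\qquad
\kappa_{k-1}\le\rho_{k-1}\le\dots\le\kappa_1\le\rho_1<0 .
\]
Pair each $\kappa_i$ with the next entry in its chain. The resulting intervals do not overlap, and $\psi(0)=0$. So
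\[
\Big|\sum_i\psi(t\kappa_i)-\sum_{l\ne k}\psi(t\rho_l)\Big|\le\int_\R|\psi'|\le C .
\]
Consequently $|\hat\gamma(t)-\gamma|>2t$ implies
\begin{equation}\label{eq:fail}
\max_\pm\ell(\pm t\kappa)\ge t^2-C .
\end{equation}

For complex $\zeta$ and real $\mu$, define $h=h(\zeta,\mu)\in\R^n$ by $h_i=t\mu\operatorname{Re}(\zeta-a_i)^{-1}$. For $(\lambda^*,w^*)\in\mathcal G$, put $\Delta^*=\Delta(\lambda^*)$ and
\[
\Omega^*=\{(\zeta,\mu):|\zeta-\lambda^*|\le\Delta^*/2,\ w^*/4\le\mu\le4w^*\}.
\]
Let $Y^*$ be the average of $e^{\ell(h)}+e^{\ell(-h)}$ over $\Omega^*$ with respect to Lebesgue measure. By Lemma~\ref{lem:self}, $\E Y^*\le2$.

By Lemmas~\ref{lem:curv} and~\ref{lem:cells}, there is an event of probability at least $1-Ct^2e^{-t^2}$ on which $\sum_i\min(t^2\kappa_i^2,1)\le Ct^2$ and \eqref{eq:cell} holds for some pair. On this event, put $\delta=1/(10t)$ and
\[
\Omega=\{(\zeta,\mu):|\zeta-\lambda|\le\delta\Delta^*,\ |\mu-w|\le\delta w\}.
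\]
Then $\Omega\subset\Omega^*$, and $\Omega$ has relative volume at least $1/(Ct^3)$.

By the mean value property of harmonic functions, the average of $h$ over $\Omega$ is exactly $t\kappa$. On $\Omega$ we have $|\zeta-a_i|\ge\Delta^*/2$, and hence $|h_i/(t\kappa_i)-1|\le4\delta\le1/2$. Expand $\ell(\pm h)$ to second order about $\pm t\kappa$. The linear terms average to zero. Using $|\psi''(s)|\le C/(1+s^2)$ for the remainder, the average of $\ell(\pm h)$ over $\Omega$ is at least
\[
\ell(\pm t\kappa)-C\delta^2\sum_i\big\{t^2\kappa_i^2x_i^2+\min(t^2\kappa_i^2,1)\big\}\ \ge\ \ell(\pm t\kappa)-C .
\]
By Jensen's inequality, \eqref{eq:fail} now implies $Y^*\ge e^{t^2}/(Ct^3)$. Markov's inequality and a union bound over $\mathcal G$ show that this has probability at most $Ct^7e^{-t^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Take $t^2=L+\frac72\log L+C'$, with $C'$ a large absolute constant. Then the bound in Theorem~\ref{thm:fixed} is at most $\alpha$. The interval $\hat\gamma(t)\pm2t$ has length $4t\le4\sqrt L+C\log(eL)/\sqrt L$. The usual normal tail estimate gives $z_{\alpha/2}\ge\sqrt{2L}-C\log(eL)/\sqrt L$, and the upper bound follows.

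\emph{Lower bound.} Fix $p$ and $k$, take $j=k$ by symmetry, and let $n\to\infty$. Let $\Theta_1,\dots,\Theta_{k-1}$ be fixed orthogonal vectors of squared norm $2n^{0.6}$, and let $\Theta_l=0$ for $l>k$. Draw $\eta$ from $N(0,H^2)$ conditioned on $|\eta|<n^{0.1}$. Then draw $\Theta_k\sim N(0,\tau I_n)$ with $\tau=n^{-0.4}+\eta n^{-1/2}$. Under this prior,
\[
X^\top X=nI_p+n^{0.6}\operatorname{diag}(2,\dots,2,1,0,\dots,0)+O_P(n^{1/2}),
\]
where the entry $1$ is in position $k$.

We may assume $(V_k)_k\geq 0$, because an observable change of sign can be applied to the target and the interval together. The Weyl and Davis--Kahan inequalities give $s_k^2=n+O_P(n^{0.6})$ and $(V_k)_k=1-O_P(n^{-0.2})$. Also $X_k^\top\Theta_k=n\tau+O_P(n^{0.3})$, and $X_l^\top\Theta_k=O_P(n^{0.3})$ for $l\ne k$. Therefore
\[
\gamma_{kk}=V_k^\top X^\top\Theta_k/s_k=n^{0.1}+\eta+o_P(1).
\]
Let $I$ be any valid interval, and fix $\delta>0$. Shift $I$ by $-n^{0.1}$ and widen it by $\delta$ on each side. The result covers $\eta$ with probability at least $1-\alpha-o(1)$.

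Given $\eta$, we have $X_k\sim N(0,(1+\tau)I_n)$, and the other columns are independent of $(\eta,X_k)$. So $T=(\|X_k\|^2-n-n^{0.6})/\sqrt n$ is sufficient for $\eta$. By the local limit theorem for the chi-squared law, the law of $T$ given $\eta$ converges in total variation to $N(\eta,2)$. The joint law of $(\eta,T)$ then converges in total variation too. Hence the posterior of $\eta$ given $X$ is, in expected total variation, within $o(1)$ of a normal law with variance $\varsigma^2=2H^2/(2+H^2)$. As in the proof of Theorem~\ref{thm:length}(c),
\[
1-\alpha\le2\Phi\Big(\frac{\sup_\Theta\E_\Theta|I|+2\delta}{2\varsigma}\Big)-1+o(1),
\]
where the $o(1)$ term does not depend on $I$. Let $n\to\infty$, then $\delta\to0$ and $H\to\infty$.
\end{proof}

\end{document}
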